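# Efficient Randomized Algorithms for Weighted Parity on Graphic and Linear Matroids

Claude

*Autonomous unpublished manuscript*

Monte Carlo algorithms are given that construct solutions to the weighted matroid parity problem. Consider a graphic matroid with $n$ vertices, $m$ pairs of edges, and integer weights of magnitude at most $N$. A solution of maximum weight, minimum weight, or any attainable prescribed weight is found in time $\tilde O(m+Nn^\omega)$, where $\omega$ is the exponent of matrix multiplication. Previous bounds for an optimum solution are $\tilde O(Nmn^\omega)$ and $O(m^3n)$. For arbitrary positive weights, a solution within a factor $1-\epsilon$ of maximum weight is found in time $\tilde O(m+n^\omega/\epsilon)$. The same bounds hold, counting field operations, for linear matroids whose vectors have $O(1)$ nonzeros. For general linear matroids the term $m$ becomes $mn^{\omega-1}$. Two special cases are maximum cardinality graphic parity in time $\tilde O(m+n^\omega)$, and construction of a perfect matching with a prescribed number of red edges, in any graph, in time $\tilde O(n^\omega)$.

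## 1. Introduction.

Matroid parity contains both matroid intersection and matching in nonbipartite graphs. Its graphic case arises in the analysis of electrical networks with gyrators [R]. Gabow and Xu [GX] showed that graphic matroid intersection, with or without weights, can be solved within logarithmic factors of the bounds then known for bipartite matching. This paper proves a statement of the same kind for parity: weighted graphic parity can be solved within logarithmic factors of the algebraic bound for weighted graph matching, plus the time to read the input.

First recall the algebraic bounds for graphs. A maximum cardinality matching can be found in time $O(n^\omega)$ [MS, H]. A maximum weight matching can be found in time $\tilde O(Nn^\omega)$ [CGS]. Throughout, $n$ is the number of vertices, or the dimension of a linear matroid, and $m$ is the number of pairs. A graphic instance can have $\Theta(n^4)$ distinct pairs. A bound involving $N\ge1$ assumes integer weights of magnitude at most $N$.

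Consider weighted parity. Camerini, Galbiati and Maffioli [CGM] gave a randomized pseudopolynomial algorithm for linear matroids. Cheung, Lau and Leung [CLL] improved the time to $\tilde O(Nmn^\omega)$. The algorithm of Iwata and Kobayashi [IK] is deterministic and uses $O(m^3n)$ arithmetic operations for arbitrary weights. The optimum *value* can be read from one polynomial determinant, so the expensive part of the algebraic method is producing a solution. For graphs, [CGS] produces one by first recovering optimum dual variables.

Our bound is $\tilde O(m+Nn^\omega)$ for graphic matroids and $\tilde O(mn^{\omega-1}+Nn^\omega)$ for all linear matroids. The algorithm uses no dual variables, and it finds a solution of any attainable weight equally fast. This is of interest even for graphs. Sato and Yamaguchi [SY] decide in time $O(n^\omega)$ whether a graph has a perfect matching with a given number of red edges, and self-reduction costs a further factor $n$. We construct the matching in time $\tilde O(n^\omega)$.

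The main result, Theorem 5.1, is sharper than these bounds. Its time depends on the largest total weight of a solution rather than on $nN$. This gives a $(1-\epsilon)$-approximation for maximum weight graphic parity, with arbitrary positive weights, in time $\tilde O(m+n^\omega/\epsilon)$. Terao [Ta] gives a fast approximation scheme for linear matroid intersection; it relies on the dual of the intersection problem.

Next consider maximum cardinality. For graphic parity, Gabow and Stallmann [GS] achieve time $\tilde O(mn)$ and [CLL] achieves $O(n^4)$. Terao [Tb] recently broke the $mn$ bound. Our bound $\tilde O(m+n^\omega)$ is nearly linear once $m\ge n^\omega$. For linear matroids the known randomized bound is $O(mn^{\omega-1})$ [H, CLL]; see [HI] for recent work on augmenting path algorithms. We replace this by the cost of logarithmically many rectangular matrix products, plus $\tilde O(n^\omega)$.

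The results have limits. They are randomized. The exact algorithm is pseudopolynomial, so it does not replace [IK] for very large weights. For cardinality problems on sparse graphs the combinatorial algorithms remain faster. Finally, the cost of a sparse pair is quadratic in its number of nonzeros, so we do not reach input-sparsity time on all linear matroids.

Several ingredients are known. Sampling followed by filtering is a standard device for greedy algorithms (e.g., [BFS]). Recursion on Schur complements is used in [H, CLL], and differentiating a determinant algorithm is used in [CGS]. From computer algebra we take partial linearization [GSSV] and elimination by kernel bases [JV, ZLS, LNZ]. The contribution is to combine them so that every subproblem has small *total* degree, and so that the input is examined only logarithmically many times.

Section 2 states the algorithm, which alternates a Filter Step and a Scan Step. Section 3 converts the weights into a polynomial matrix of low degree. Sections 4 and 5 implement the two steps, and Section 5 completes the analysis. Section 6 derives the bounds stated above. We close this section with terminology.

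An instance consists of $m$ *pairs* $e=(a_e,b_e)$ of vectors in $\mathbb F^n$, each with a weight $w(e)$. For a set or list $I$ of pairs, $U_I$ is the $n\times2|I|$ matrix of their vectors. A set $M$ is a *matching* if $U_M$ has independent columns. It is a *$k$-matching* if also $|M|=k$. We discard pairs whose two vectors are dependent. In a graphic matroid, edge $uv$ is the difference of the $u$th and $v$th unit vectors, so a matching is a set of pairs forming a forest.

Until Section 6 the weights are nonnegative integers. They take $q$ distinct values, and $D$ is the largest weight of a matching. Let $z_e$ be the number of nonzeros in pair $e$, and set
$$A_e=a_eb_e^T-b_ea_e^T,\qquad T=\min\Big\{\sum_e z_e^2,\ mn^{\omega-1}\Big\}.$$
The algorithm makes its passes over the input through two *class operations*:

*sum* – given scalars $x_e$, compute $\sum_{w(e)=w}x_eA_e$ for each weight $w$;

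*evaluate* – given a matrix $\Gamma_w$ for each weight $w$, compute $a_e^T\Gamma_{w(e)}b_e$ for each pair $e$.

Each takes time $O(T+qn^\omega)$. Either treat the pairs one at a time, or split each weight class into groups of at most $n$ pairs and use one matrix product per group.

Time is counted in field operations, and $n\times n$ matrices are multiplied in time $O(n^\omega)$. The notation $\tilde O$ hides factors polylogarithmic in the parameters. Polynomials are multiplied, divided and reduced to lowest terms in nearly linear time [GG]. Random scalars are drawn from a subset of $\mathbb F$ of size at least $(m+n+D)^c$, for a large constant $c$. A small finite field is first replaced by an extension, at polylogarithmic cost. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $n$ vanishes at random scalars with probability at most $(m+n+D)^{1-c}$.

We use two facts about Pfaffians. For pairs in a space of even dimension $r$, Lovász's formula [L] is
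$$\operatorname{Pf}\Big(\sum_e y_eA_e\Big)=\sum_{|M|=r/2}\det(U_M)\prod_{e\in M}y_e. \tag{1}$$
For a nonsingular alternating matrix $H$,
$$\operatorname{Pf}\begin{pmatrix}H&V\\-V^T&0\end{pmatrix}=\operatorname{Pf}(H)\operatorname{Pf}(V^TH^{-1}V). \tag{2}$$

## 2. Parity algorithm.

This section states the algorithm and reduces its decisions to tests on coefficients of polynomials.

We seek a $k$-matching of weight exactly $\tau$. The largest cardinality of a matching is half the generic rank of $\sum_ex_eA_e$ [L], so it is found with high probability in time $O(T+n^\omega)$. Hence we assume that a $k$-matching exists. Section 4 computes the set of weights of all $k$-matchings, and we assume $\tau$ belongs to this set.

A set $I$ is *extendible* if it is contained in a $k$-matching of weight $\tau$. A pair $e\notin I$ is *live* if $I+e$ is extendible. As $I$ grows, the set of live pairs can only shrink.

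The algorithm starts with $I=\emptyset$ and executes *rounds* until $|I|=k$. Let $\ell$ be the power of two with $2n\le\ell<4n$. A round has two steps.

*Filter Step.* Find the set $X$ of live pairs.

*Scan Step.* Form a list of $\ell$ independent uniform samples from $X$. Examine the list in order, adding to $I$ each pair that is live when it is reached.

Clearly $I$ stays extendible, and $X\ne\emptyset$ while $|I|<k$.

**Lemma 2.1.** With probability at least $1-\eta$ there are $O(\log(m/\eta))$ rounds.

**Proof.** Fix a round, and regard each sample as drawn when it is examined. Call a draw *rich* if more than half of $X$ is live just before it. A rich draw enlarges $I$ with conditional probability at least $1/2$. Since $|I|\le n/2$, the expected number of rich draws is at most $n$.

If more than half of $X$ is live when the round ends, then all $\ell\ge2n$ draws were rich. By Markov's inequality this has probability at most $1/2$. So whatever happened earlier, a round halves the number of live pairs with probability at least $1/2$. No live pair remains after $1+\log_2m$ halvings. A Chernoff bound finishes the proof. ∎

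Now we describe the test for liveness. Choose random scalars $x_e$ and a random $n\times(n-2k)$ matrix $R$. They stay fixed for the entire algorithm. With $t$ an indeterminate, let
$$Y=\sum_e x_et^{w(e)}A_e .$$
For any list $I$ of pairs of vectors, not necessarily input pairs, define
$$H_I=\begin{pmatrix}Y&U\\-U^T&0\end{pmatrix},\quad\text{where }U=[R,\ U_I],\qquad p_I=\operatorname{Pf}H_I\in\mathbb F[t].$$
If $p_I\neq0$, let $Z_I$ be the leading $n\times n$ block of $H_I^{-1}$. It is an alternating matrix over $\mathbb F(t)$, and
$$y=Z_Iv\iff U^Ty=0\ \text{ and }\ Yy+Us=v\text{ for some }s. \tag{3}$$
For a list $I$ of input pairs, let $\gamma(I)=[t^{\tau-w(I)}]\,p_I$, where $[t^j]$ extracts the coefficient of $t^j$.

**Lemma 2.2.**

(*i*) $p_I=\pm\sum_M\det[R,U_I,U_M]\,t^{w(M)}\prod_{e\in M}x_e$, summed over sets $M$ of $k-|I|$ input pairs. In particular $\deg p_I\le D$.

(*ii*) As a polynomial in $x$ and $R$, $\gamma(I)$ has degree at most $n$. It is nonzero exactly when $I$ has no repeated pair and is extendible.

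(*iii*) If $p_I\ne0$ then $p_{I+J}=p_I\operatorname{Pf}(U_J^TZ_IU_J)$ for any list $J$. In particular $p_{I+e}=p_I\,a_e^TZ_Ib_e$.

**Proof.** (*i*) For each column $u$ of $U$, introduce a new unit vector $f_u$ and a new pair $(u,f_u)$ with coefficient 1. Then $H_I$ is the matrix in (1). A nonzero term must use every new pair, since no other pair involves $f_u$. Expanding its determinant along the columns $f_u$ gives the formula. Only matchings $M$ contribute, which gives the degree bound.

(*ii*) Different sets $M$ give different monomials in $x$. The determinant in (*i*) is a nonzero polynomial in $R$ exactly when $[U_I,U_M]$ has independent columns. The degree is at most $k+(n-2k)$.

(*iii*) Apply (2) with $H=H_I$. ∎

The algorithm declares $e$ live when $\gamma(I+e)\neq0$. Thus $p_I\ne0$ holds throughout. It remains to evaluate these coefficients quickly. The Filter Step needs $m$ of them for one fixed $I$. The Scan Step needs $O(n)$ of them, while $I$ is changing.

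## 3. Degree reduction.

An entry of $Y$ can have degree $D$. This section replaces $H_I$ by a matrix of order $O(n)$ and degree $O(1+D/n)$. We first find coordinates in which the heavy pairs are confined to few rows and columns.

**Lemma 3.1.** In time $O(T+qn^\omega)$ we can find a basis $v_1,\dots,v_n$ of $\mathbb F^n$ and numbers $d_i$, each a weight or zero, that with high probability have these properties.

(*i*) $v_i^TA_ev_j=0$ whenever $w(e)>\max(d_i,d_j)$.

(*ii*) The sum $\Delta=\sum_i d_i$ satisfies $D\le\Delta\le4D$.

The lemma also holds for nonnegative real weights.

**Proof.** Let the weights be $w_1>\dots>w_q$, and set $w_{q+1}=0$. Let $G_l$ be a combination of the matrices $A_e$ of weight $w_l$, with fresh random coefficients. Regard these matrices as bilinear forms. Set $V_0=\mathbb F^n$ and
$$V_l=\{u\in V_{l-1}\mid u^TG_lv=0\text{ for all }v\in V_{l-1}\}.$$
Let $C_l$ be a basis of a complement of $V_l$ in $V_{l-1}$. Then $G_l$ is nonsingular on $C_l$. The desired basis consists of $C_1,\dots,C_q$ and a basis of $V_q$. Set $d_i=w_l$ for $v_i\in C_l$, and $d_i=0$ for $v_i\in V_q$. This takes one *sum* operation and $O(n^\omega)$ time for each $l$.

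(*i*) The space $V_{l-1}$ is independent of the coefficients of $G_l$. So with high probability, the rank of $G_l$ on $V_{l-1}$ is the generic rank of such a combination. Suppose $w(e)=w_l>\max(d_i,d_j)$. Then $v_i,v_j\in V_l$. For an indeterminate $\lambda$, consider the Pfaffian of $G_l+\lambda A_e$ on $C_l\cup\{v_i,v_j\}$. Its coefficient of $\lambda$ is
$$\pm\operatorname{Pf}(G_l|C_l)\;v_i^TA_ev_j .$$
If this were nonzero, $G_l+\lambda A_e$ would exceed the generic rank. Hence $v_i^TA_ev_j=0$.

(*ii*) Let $E_l$ be the set of pairs of weight at least $w_l$. Let $\mu_l$ be the largest size of a matching in $E_l$, and let $r_l=n-\dim V_l$. We show
$$\mu_l\le r_l\le2\mu_l. \tag{4}$$

The argument for (*i*) shows that $A_e$ vanishes on $V_l$ for each $e\in E_l$. So some nonzero combination of $a_e$ and $b_e$ is orthogonal to $V_l$. For the pairs of a matching these combinations are independent. This gives $\mu_l\le r_l$.

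For the other inequality, we claim that for $j\le l$ a generic combination of $G_j,\dots,G_l$ is nonsingular on $C_j\cup\dots\cup C_l$. Use downward induction on $j$. On these vectors $G_j$ vanishes outside $C_j\times C_j$. Let $G'$ be a generic combination of $G_{j+1},\dots,G_l$. Then the coefficient of $\lambda^{|C_j|}$ in the determinant of $\lambda G_j+G'$ is
$$\det(G_j|C_j)\,\det(G'|C_{j+1}\cup\dots\cup C_l)\ne0 .$$
This proves the claim. For $j=1$, formula (1) gives $r_l/2$ pairs of $E_l$ whose vectors are independent even after a linear projection. Thus (4) holds.

We have $\Delta=\sum_l(w_l-w_{l+1})r_l$, and any matching has $w(M)=\sum_l(w_l-w_{l+1})|M\cap E_l|$. So (4) gives $D\le\Delta$.

Now let $M$ be built greedily in order of decreasing weight. Each pair of $E_l$ has a nonzero combination in the span of $M\cap E_l$. As above, this implies $\mu_l\le2|M\cap E_l|$. So (4) gives $\Delta\le4w(M)\le4D$. ∎

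Let $S=[v_1,\dots,v_n]$. From now on each input vector $a$ is understood to be replaced by $S^Ta$. This does not change the matchings. The replacement is implicit: we transform the $q$ matrices returned by *sum* or given to *evaluate*, and the $O(n)$ vectors used in a round. This costs $O(qn^\omega)$ each time.

Let $\mathcal E$ be the space of $n\times n$ polynomial matrices $E$ with $\deg E_{ij}\le\max(d_i,d_j)$. Lemma 3.1(*i*) shows $Y\in\mathcal E$. We spread the high-degree entries over new rows and columns, in the manner of [GSSV].

Let $\delta=\max(1,\lceil\Delta/n\rceil)$. Use the indices $(i,c)$ with $1\le i\le n$ and $0\le c\le\lfloor d_i/\delta\rfloor$. There are $n'\le2n$ of them. Define two matrices:

$\Theta$ – the $n'\times n$ matrix with entry $t^{c\delta}$ in row $(i,c)$ and column $i$, and zeros elsewhere;

$\Lambda$ – the $(n'-n)\times n'$ matrix of the equations $y_{(i,c)}-t^\delta y_{(i,c-1)}=0$, for $c\ge1$.

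Over $\mathbb F(t)$ the matrix $\Lambda$ has full row rank, and its kernel is the column space of $\Theta$. Hence the column space of $\Lambda^T$ is the kernel of $\Theta^T$.

For $E\in\mathcal E$ define an $n'\times n'$ matrix $\hat E$ as follows. A term $\alpha t^{c\delta+h}$ of $E_{ij}$, with $0\le h<\delta$, becomes a term $\alpha t^h$ of $\hat E$. It is placed in position $((i,c),(j,0))$ if $d_i\ge d_j$, and in position $((i,0),(j,c))$ otherwise. For a vector $v$, let $\hat v$ have the entries of $v$ in positions $(i,0)$ and zeros elsewhere. Apply this notation to $U$ column by column. Then
$$E=\Theta^T\hat E\Theta,\qquad v=\Theta^T\hat v .$$
For $|I|\le k$ and $U=[R,U_I]$, define
$$B_I=\begin{pmatrix}\hat Y&\Lambda^T&\hat U\\ \Lambda&0&0\\ \hat U^T&0&0\end{pmatrix}.$$
It has order at most $4n$ and degree at most $\delta$.

**Lemma 3.2.** If $p_I\neq0$ then $B_I$ is nonsingular, and the leading $n'\times n'$ block of $B_I^{-1}$ is $\Theta Z_I\Theta^T$.

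**Proof.** Suppose $B_I(y',s',s)=(g,0,0)$. The second block row gives $y'=\Theta y$ for some $y$. The third gives $U^Ty=0$. Multiplying the first by $\Theta^T$ gives $Yy+Us=\Theta^Tg$. By (3), $y'=\Theta Z_I\Theta^Tg$.

If $g=0$, then $y=0$ and $s=0$ because $H_I$ is nonsingular. Then $\Lambda^Ts'=0$, so $s'=0$. Thus $B_I$ is nonsingular. ∎

## 4. Scan step.

This section implements the Scan Step by recursion on the list of samples. A subproblem is a matrix of rational functions. It is stored as a quotient of two polynomial matrices. When the order of a subproblem is halved its degrees may grow, but their sum does not.

A *shift* for a polynomial matrix is a list $s$ of nonnegative integers such that column $j$ has degree at most $s_j$. Its *size* is $\sum_js_j$. For a matrix $K$ with no zero column, the *$s$-degrees* of $K$ are the numbers $s'_l=\max_j(s_j+\deg K_{jl})$. If $s$ is a shift for $G$, then $s'$ is a shift for $GK$.

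**Lemma 4.1.** Let $F$ have $\nu$ columns and $\Theta(\nu)$ rows, with at most $\nu$ rows. Let $s$ be a shift for $F$ of size at most $\sigma$, where $\sigma\ge\nu$.

(*i*) A polynomial basis $K$ of the right kernel of $F$, whose $s$-degrees sum to at most $\sigma$, can be found in time $\tilde O(\nu^{\omega-1}\sigma)$.

(*ii*) For any $G$ with $O(\nu)$ rows and shift $s$, the product $GK$ can be found in the same time. For fixed $s$ and $K$, this computation is a straight-line program that is linear in the coefficients of $G$.

**Proof.** Both time bounds and the degree bound are theorems of Zhou, Labahn and Storjohann [ZLS], with $K$ an $s$-minimal kernel basis; see also [LNZ]. We recall the multiplication in order to check linearity.

Let $\beta=\lceil\sigma/\nu\rceil$. The *level* of a number is the least $i\ge0$ for which the number is at most $2^i\beta$. At most $2\nu/2^i$ of the $s_j$ have level $i$, and the same holds for the $s$-degrees $s'_l$. Also $K_{jl}\ne0$ implies $s_j\le s'_l$.

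So fix levels $i\le i'$. Multiply the level $i$ columns of $G$ by the corresponding rows of the level $i'$ columns of $K$. To do this, cut each such column of $K$ into $O(2^{i'-i})$ pieces of degree less than $2^i\beta$. This leaves $O(2^i)$ products of square matrices of order $O(\nu/2^i)$ and degree $O(2^i\beta)$. Since $\omega\ge2$, their cost is $\tilde O(\nu^\omega\beta)$. There are $O(\log^2\nu)$ choices of $i,i'$. The products use bilinear algorithms, which are linear in $G$ once $K$ is fixed. ∎

Suppose $p_I\neq0$, and let $L$ be a list of pairs. A *frame* for $(I,L)$ consists of polynomial matrices $P,Q$ of order $2|L|$, together with a common shift, such that $P$ is nonsingular and
$$QP^{-1}=U_L^TZ_IU_L .$$
Its size is the size of the shift. Each position of $L$ indexes two rows. For a sublist $J$, the corresponding rows are denoted $P_J$ and $Q_J$.

**Lemma 4.2.**

(*i*) If $|L|=O(n)$, a frame for $(I,L)$ of size $O(n+D)$ can be found from $B_I$ in time $\tilde O(n^{\omega-1}(n+D))$.

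(*ii*) Suppose a frame for $(I,L)$ of size at most $\sigma$ is given, with $\sigma\ge2|L|$. Split $L$ into halves $L',L''$, in either order. Let $J\subseteq L'$ have $p_{I+J}\ne0$. Then a frame for $(I+J,L'')$ of size at most $\sigma$ can be found in time $\tilde O(|L|^{\omega-1}\sigma)$.

**Proof.** (*i*) Let $V$ be $\hat U_L$, padded with zero rows to the order of $B_I$. Apply Lemma 4.1 to $[B_I,\,-V]$, with every entry of the shift equal to $\delta$. The shift has size $O(n\delta)=O(n+D)$. The kernel consists of the vectors $(B_I^{-1}Vu,\,u)$. Write its basis as $\binom{K_0}{P}$, and set $Q=V^TK_0$. Then $P$ is nonsingular. By Lemma 3.2,
$$QP^{-1}=V^TB_I^{-1}V=U_L^TZ_IU_L .$$

(*ii*) Let $F$ consist of the rows $Q_J$ and $P_{L'-J}$. Find its kernel basis $K$ by Lemma 4.1, and return $P_{L''}K$ and $Q_{L''}K$. The bounds on time and size are immediate.

To prove correctness let $C=U_L^TZ_IU_L$. The columns of $\binom{PK}{QK}$ form a basis of the space
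$$\{(u,Cu)\mid u_{L'-J}=0,\ (Cu)_J=0\}.$$
The block $C_{JJ}$ is nonsingular by Lemma 2.2(*iii*). So in this space $u_{L''}$ can be chosen freely, and it determines $u_J$. Hence $P_{L''}K$ is square and nonsingular.

For such a vector $u$, let $y=Z_I(U_Ju_J+U_{L''}u_{L''})$. Then $U_J^Ty=(Cu)_J=0$. Comparing (3) for $I$ and for $I+J$ gives $y=Z_{I+J}U_{L''}u_{L''}$. Therefore
$$(Cu)_{L''}=U_{L''}^TZ_{I+J}U_{L''}\,u_{L''},$$
as required. ∎

The Scan Step keeps $I$ and $p_I$ as global variables. It builds a frame for the list of samples by Lemma 4.2(*i*), and calls the following procedure.

*scan*$(L)$, for $|L|>1$. Use Lemma 4.2(*ii*) with $J=\emptyset$ to get a frame for the first half of $L$. Scan that half, and let $J$ be the pairs it adds to $I$. Apply Lemma 4.2(*ii*) to the original frame, with this $J$, to get a frame for the second half. Scan the second half.

*scan*$(e)$, for a single pair. The frame has order two, and $(QP^{-1})_{12}=a_e^TZ_Ib_e$. Multiply this rational function by $p_I$ to get $p_{I+e}$. If $\gamma(I+e)\ne0$, add $e$ to $I$ and update $p_I$.

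**Lemma 4.3.**

(*i*) Given $B_I$ and $p_I$, a Scan Step takes time $\tilde O(n^{\omega-1}(n+D))$.

(*ii*) In the same time, with high probability, $p_\emptyset$ can be computed up to a nonzero scalar.

**Proof.** (*i*) All frames have size at most some $\sigma=O(n+D)$. There are $\ell/h$ calls on lists of length $h$. Apart from recursive calls, each takes time $\tilde O(h^{\omega-1}\sigma)$. This includes the case $h=1$, where all polynomials have degree $O(\sigma+D)$. Since $\omega\ge2$, each level of the recursion takes time $\tilde O(\ell^{\omega-1}\sigma)$.

(*ii*) Let $L$ be a list of $k$ pairs of random vectors. Pad it with zero pairs to a power of two. Run *scan* from $I=\emptyset$, adding every random pair and no zero pair. A matching of every size up to $k$ exists. So by Lemma 2.2(*i*), with high probability $p_J\ne0$ for every prefix $J$ of $L$.

In place of $p_J$, maintain $p_J/p_\emptyset$ in lowest terms. Its numerator and denominator have degree at most $D$. The final value is $p_L/p_\emptyset$, and $p_L=\pm\det[R,U_L]$ is a nonzero scalar. ∎

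A common nonzero scalar factor in the polynomials $p_I$ affects no test, so we ignore it. By Lemma 2.2, the exponents occurring in $p_\emptyset$ are, with high probability, exactly the weights of the $k$-matchings.

## 5. Filter step.

This section finds all live pairs at once, and then completes the analysis.

Fix $I$ and let $\kappa=\tau-w(I)$. Applying Lemma 2.2(*iii*) to pairs of unit vectors shows that $p_IZ_I$ is a polynomial matrix. It can have $\Theta(n^2D)$ coefficients, which is too many to compute. We need only a few of them. For each weight $w$ define
$$(\Gamma_w)_{ij}=\begin{cases}[t^{\kappa-w}]\,p_I(Z_I)_{ij}&\text{if }w\le\max(d_i,d_j),\\ 0&\text{otherwise.}\end{cases}$$
Both $Z_I$ and $\Gamma_w$ are alternating. Any alternating matrix $\Gamma$ satisfies $a_e^T\Gamma b_e=\sum_{i<j}\Gamma_{ij}(A_e)_{ij}$. By Lemma 3.1(*i*), $A_e$ vanishes wherever $\Gamma_{w(e)}$ was set to zero. Hence
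$$\gamma(I+e)=a_e^T\Gamma_{w(e)}b_e . \tag{5}$$
So once the matrices $\Gamma_w$ are known, the Filter Step is one *evaluate* operation.

**Lemma 5.1.** Given $B_I$ and $p_I$, all matrices $\Gamma_w$ can be found in time $\tilde O(qn^2+n^{\omega-1}(n+D))$.

**Proof.** Consider the linear form on $\mathcal E$ given by
$$\Phi(E)=[t^\kappa]\,p_I\operatorname{tr}(Z_IE).$$
If $w\le\max(d_i,d_j)$, then $(\Gamma_w)_{ij}$ is the value of $\Phi$ on the matrix whose only nonzero entry is $t^w$ in position $(j,i)$. So it suffices to find all coefficients of $\Phi$.

We construct a linear straight-line program for $\Phi$, within the stated time. One backward pass over such a program gives the coefficients of all its inputs, in time proportional to its length. This is the transposition principle [BCS].

Pad $B_I$ with an identity block so that its order is a power of two, and pad $\hat E$ with zeros to the same order. Lemma 3.2 gives
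$$\operatorname{tr}(B_I^{-1}\hat E)=\operatorname{tr}(\Theta Z_I\Theta^T\hat E)=\operatorname{tr}(Z_IE).$$
The two matrices have a common shift of size $\sigma=O(n+D)$.

In general, suppose we need $\operatorname{tr}(B^{-1}G)$. Here $B$ is a known nonsingular matrix of order $\nu>1$, the matrix $G$ depends linearly on $E$, and the two have a common shift of size at most $\sigma$. Split the rows into halves $B_1,B_2$ and $G_1,G_2$. Use Lemma 4.1 to find kernel bases $K_1$ of $B_2$ and $K_2$ of $B_1$. The two kernels are complementary, and
$$B\,[K_1,K_2]=\operatorname{diag}(B_1K_1,\ B_2K_2).$$
Therefore
$$\operatorname{tr}(B^{-1}G)=\operatorname{tr}\big((B_1K_1)^{-1}G_1K_1\big)+\operatorname{tr}\big((B_2K_2)^{-1}G_2K_2\big).$$
These are two problems of the same form. Each has order $\nu/2$ and a shift of size at most $\sigma$. The matrices $K_i$ and $B_iK_i$ do not depend on $E$. The products $G_iK_i$ are computed by the linear programs of Lemma 4.1(*ii*).

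When $\nu=1$, both $B$ and $G$ are polynomials of degree at most $\sigma$. Their contribution to $\Phi$ is $[t^\kappa]\,(p_I/B)\,G$, where $p_I/B$ is expanded as a Laurent series at $0$. Since $\kappa\le D$, the required terms of this series are found in time $\tilde O(\sigma+D)$. The contribution is then a known linear combination of the coefficients of $G$.

There are $O(n/\nu)$ problems of order $\nu$, each costing $\tilde O(\nu^{\omega-1}(n+D))$. So the program has length and construction time $\tilde O(n^{\omega-1}(n+D))$. Writing out the matrices $\Gamma_w$ takes time $O(qn^2)$. ∎

**Theorem 5.1.** Consider $m$ pairs in $\mathbb F^n$ with nonnegative integer weights. Suppose the weights take $q$ distinct values and the largest weight of a matching is $D$. Given $k$, a Monte Carlo algorithm lists the weights of all $k$-matchings, and constructs a $k$-matching of any one chosen weight from the list, in
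$$\tilde O(T+qn^\omega+Dn^{\omega-1})$$
field operations. Its error probability is an arbitrarily small inverse polynomial in $m+n+D$.

**Proof.** Compute the basis of Lemma 3.1. Form $Y$ by one *sum* operation. Compute $p_\emptyset$ by Lemma 4.3(*ii*), and list its exponents. Then execute the rounds of Section 2 for the chosen weight $\tau$.

By Lemmas 4.3 and 5.1 and equation (5), the preprocessing and each round take time within the stated bound. Stop with failure if the number of rounds exceeds the bound of Lemma 2.1, or if a quantity assumed nonzero vanishes.

To bound the error, fix the random bits used for sampling. Consider the ideal execution, in which every test is answered correctly. Its sequence of tests does not depend on $x$ or $R$. The actual execution agrees with it unless some nonzero polynomial $\gamma(I+e)$ in this sequence vanishes at the chosen scalars. There are $\tilde O(m+n)$ such tests.

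The preprocessing relies on $O(q+n+D)$ further polynomials being nonzero. They come from the initial rank computation, Lemma 3.1, Lemma 4.3(*ii*), and the coefficients of $p_\emptyset$. All these polynomials have degree at most $n$. The Schwartz–Zippel lemma, a union bound and Lemma 2.1 give the error probability. ∎

## 6. Graphic, cardinality and approximate parity.

This section derives the bounds stated in Section 1.

For a graphic matroid $T=O(m)$. Its representation is valid over every field, so we use a prime field whose elements have logarithmically many bits. The bounds on field operations are then bounds on time.

Problems that leave the cardinality free reduce to $k=n/2$. Make $n$ even by adding a coordinate. For every two distinct unit vectors add a *dummy* pair of weight zero. Every matching extends by dummy pairs to an $n/2$-matching. Deleting the dummy pairs from a matching preserves its weight. Thus $D$ is unchanged, $q$ increases by at most one, and each class operation takes $O(n^2)$ extra time.

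**Theorem 6.1.** Suppose the weights are integers of magnitude at most $N$, and the cardinality is either prescribed or free. With high probability, a matching of maximum weight, minimum weight, or a prescribed weight can be found, or reported not to exist, in $\tilde O(T+Nn^\omega)$ field operations. For a graphic matroid the time is $\tilde O(m+Nn^\omega)$.

**Proof.** By the reduction above we can assume that $k$ is prescribed. Add $N$ to every weight. This adds $kN$ to the weight of every $k$-matching. Now $q\le2N+1$ and $D\le nN$. Apply Theorem 5.1. ∎

To get ordinary graph matching, represent edge $uv$ by the pair consisting of the $u$th and $v$th unit vectors. Give red edges weight 1 and the other edges weight 0. Theorem 6.1 then constructs a perfect matching with any attainable number of red edges in time $\tilde O(n^\omega)$.

**Theorem 6.2.** With high probability, a maximum cardinality matching of a graphic matroid can be found in time $\tilde O(m+n^\omega)$. For linear matroids, for every $\epsilon>0$ there is a constant $\lambda$ such that $\tilde O(mn^{1+\epsilon})$ field operations suffice when $m\ge n^\lambda$.

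**Proof.** Give every pair weight zero, so that $q=1$ and $D=0$. Take $k$ to be the maximum cardinality. Theorem 5.1 gives the first bound.

For a linear matroid, the algorithm uses time $\tilde O(n^\omega)$ plus logarithmically many class operations. Up to $O(mn)$ further operations, *sum* is one product of shape $n\times m\times n$, and *evaluate* is one product of shape $n\times n\times m$. Lotti and Romani [LR] prove that for $m=n^\lambda$, the exponent of these products exceeds $\lambda+1$ by an amount that tends to zero as $\lambda$ grows. For larger $m$, split the pairs into groups of size $n^\lambda$. ∎

The last result uses the dependence on $D$ in Theorem 5.1. Rounding can leave individual weights as large as $n/\epsilon$, so Theorem 6.1 would lose a factor of $n$.

**Theorem 6.3.** Suppose the weights are arbitrary positive reals and $0<\epsilon<1$. With high probability, a matching whose weight is at least $1-\epsilon$ times the maximum over all matchings can be found in $\tilde O(T+n^\omega/\epsilon)$ arithmetic operations. For a graphic matroid the bound is $\tilde O(m+n^\omega/\epsilon)$.

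**Proof.** Let $w^*$ be the largest weight. The optimum is at least $w^*$. Discard the pairs lighter than $\epsilon w^*/n$. This loses at most a fraction $\epsilon$ of the optimum. Round each remaining weight down to the form $w^*(1+\epsilon)^{-j}$. This loses at most another fraction $\epsilon$, and leaves $q=O(1+\epsilon^{-1}\log(n/\epsilon))$ distinct weights.

Let $D'$ be the optimum for the rounded weights. Lemma 3.1 gives a number $\Delta$ with $D'\le\Delta\le4D'$. Set $\eta=\epsilon\Delta/(2n)$, and replace each weight $w$ by the integer $\lfloor w/\eta\rfloor$. A matching has at most $n/2$ pairs, so this loses at most $\eta n/2\le\epsilon D'$.

The new instance has at most $q$ distinct weights, and $D\le D'/\eta\le2n/\epsilon$. Add the dummy pairs and find a maximum weight matching by Theorem 5.1. Its original weight is at least $1-3\epsilon$ times the optimum. Replacing $\epsilon$ by $\epsilon/3$ gives the theorem. ∎
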